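# RANDOM CONSTRAINT PROJECTION BEYOND THE 1/k RATE: SHARP EXPONENTS AND THE ROLE OF AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convex problems with many constraints are often solved by alternating subgradient steps with projections onto sampled constraints. For strongly convex objectives and exact subgradients, Liu, Gu and Wang gave a high-probability bound of $O(1/k)$ on the squared error of their averaging method, using $O(T^2)$ projections in $T$ iterations. Later analyses lower the cost but keep the rate $1/k$. We prove that the same method has squared error $o(1/k)$ on every fixed problem that has Lagrange multipliers, even with one projection per iteration. On piecewise smooth, linearly regular problems the squared error is $O(\log^2k/k^2)$. A batch size of order $\log k$ is sufficient, and in general necessary, to remove the logarithm. The bounds hold at all iterations simultaneously and allow gradient noise. Matching examples show that the exponents are sharp.

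*Index Terms*— Random Projection Method, Strong Convexity, High-Probability Bounds, Lower Bounds

## 1. INTRODUCTION

Classification, signal recovery and estimation over networks lead to problems of the form

$$\min_x F(x)\quad\text{s.t. }x\in X=\cap_{i=1}^mX_i. \tag{1}$$

Here $F:\mathbb R^n\to\mathbb R$ is $\sigma$-strongly convex and possibly nonsmooth, the $X_i$ are closed and convex, and $X\neq\emptyset$. Let $x^*$ be the solution.

Projecting onto one $X_i$ is usually much cheaper than projecting onto $X$. The methods of [2, 3] therefore follow each subgradient step by a projection onto one sampled set. The *Incremental Constraint Averaging Projection Method* (ICAPM) of Liu, Gu and Wang [1] averages $M_k$ such projections. Theorem 3 of [1] assumes linear regularity and exact subgradients. It states that $\|x_k-x^*\|^2\le C_1/(k+1)$ for all $k\le T$, with probability at least $\prod_{k\le T}(1-C_2/M_k)$. This calls for batches of order $T$.

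Later work gives bounds in expectation with fixed batches: $O(\log k/k)$ for ICAPM [4], and $O(1/k)$ for related methods [5–7]. A smoothing method attains $O(\log k/k)$ under a duality assumption [8]. For smooth objectives, [9] proves geometric decay to a tolerance $\varepsilon$, with contraction factor $1-\Theta(\varepsilon)$. The rate $O(1/k^2)$ appears in [4], but only for the squared distance to $X$. To our knowledge, $1/k$ remains the best published order for the squared distance to $x^*$ for this family of methods.

We improve that order without changing ICAPM. For exact subgradients the results are as follows.

- The bound $O(1/k)$ holds with high probability over an infinite horizon, for any batch sizes. Linear regularity can be replaced by the existence of multipliers (Theorem 1).
- Under these weaker assumptions, the squared error is $o(1/k)$ (Theorem 2).
- Under linear regularity, it is $O(k^{-2/(2-\theta)})$ up to logarithms when a modulus of the problem has Hölder exponent $\theta$ (Theorem 3). Every semialgebraic problem has some $\theta>0$. Piecewise smooth problems have $\theta=1$, without strict complementarity or uniqueness of multipliers.
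- The logarithmic factor for $\theta=1$, every exponent $2/(2-\theta)$, and the general rate $o(1/k)$ are sharp (Theorems 4 and 5).

On piecewise smooth problems, squared error $\varepsilon$ thus costs $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ projections, against $O(\varepsilon^{-2})$ in [1] and $O(\varepsilon^{-1})$ in [5–7]. Gradient noise adds only the $\log\log k/k$ term of ordinary stochastic gradient descent [11, 12], with a constant that does not involve the constraints. That term is unavoidable [12].

The constants in our faster rates depend on the problem. There is no conflict with the minimax rate $1/k$, whose hard instance changes with $k$. Our lower bounds concern ICAPM: methods that store a dual variable for every constraint can converge linearly under further assumptions [10].

Rates beyond $1/k$ are known, under geometric conditions, for the Frank–Wolfe method [14, 15], which is dual to a deterministic subgradient method [13]. Our subspace $V$ below is in the spirit of the $\mathcal{VU}$-decomposition [16]. The contraction of the feasibility error comes from [2–4], and union bounds over dyadic epochs are standard (see [12]).

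**Outline** Sections 2 and 3 fix the setting and recall the algorithm. Section 4 proves the upper and lower bounds. Section 5 applies them to classification and consensus.

## 2. PRELIMINARIES

The method has access to two oracles.

- At $x_k$ it receives $g_k+\xi_k$. The subgradient $g_k\in\partial F(x_k)$ is determined by the past, and $\xi_k$ has conditional mean zero.
- It can draw indices uniformly from $\{1,\dots,m\}$, independently of each other and of the past, and compute the projection $\Pi_i$ onto a drawn set $X_i$.

We write $\mathbb B$ for the closed unit ball and $t_+=\max(t,0)$. The normal cone of $X_i$ at $x$ is $N_i(x)$, which is empty if $x\notin X_i$. Strong convexity is used in the form

$$\langle g-g',x-x'\rangle\ge\sigma\|x-x'\|^2,\qquad g\in\partial F(x),\ g'\in\partial F(x').$$

## 3. ICAPM ALGORITHM

> **Algorithm 1: ICAPM [1]**
>
> Fix $x_1$, deterministic integers $M_k\ge1$, and $\gamma>1/2$. For $k=1,2,\dots$:
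>
> 1. Set $y_k=x_k-\frac{\gamma}{\sigma k}(g_k+\xi_k)$.
> 2. Draw $M_k$ indices, and let $\beta_{k,i}$ be the fraction equal to $i$.
> 3. Set $x_{k+1}=\sum_i\beta_{k,i}\Pi_iy_k$.

The stepsize of [1] is the case $\gamma=\sigma$. A lower bound on $\gamma$ is needed there as well as here. For $F(x)=\sigma x^2/2$, $x_1\ne0$ and noninteger $\gamma$, the unconstrained iterates satisfy $x_k^2\asymp k^{-2\gamma}$.

The usual analysis charges each iteration its squared step length, of order $k^{-2}$, and these charges produce the rate $1/k$. Near $x^*$, however, the gradient and projection steps nearly cancel over time. This forces most of their motion into a fixed subspace $V$. We measure the distance to a small ball in $V$, so that oscillation inside that ball is not charged.

## 4. CONVERGENCE ANALYSIS

### 4.1. Assumptions and Basic Estimates

**Assumption 1.**

(a) Almost surely, $\|\xi_k\|\le s$ and $\|g_k\|+s\le G$ for all $k$. Also $\partial F(x^*)\subset G\mathbb B$.

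(b) There are $z_0^*\in\partial F(x^*)$ and $z_i^*\in N_i(x^*)$ with $\sum_{i=0}^mz_i^*=0$. We put $\Lambda=\sum_{i\ge1}\|z_i^*\|$.

**Assumption 2** (Linear Regularity). For some $\eta\ge1$ and all $x$, $\operatorname{dist}^2(x,X)\le\eta\max_i\operatorname{dist}^2(x,X_i)$.

Assumption 1(a) bounds subgradients only along the iterates, because a global bound is incompatible with strong convexity. It holds for some $G$ if $\|\xi_k\|\le s$ and all subgradients at $x$ have norm at most $G_0+L\|x-x^*\|$. Indeed, with $r_k=\|x_k-x^*\|$ and stepsize $\alpha_k$,

$$r_{k+1}^2\le r_k^2-2\alpha_kr_k(\sigma r_k-G_0-s)+\alpha_k^2(G_0+s+Lr_k)^2.$$

So $r_{k+1}\le r_k$ once $k$ and $r_k$ are large, and $r_k$ has a deterministic bound.

Assumption 2, which is made in [1], implies Assumption 1(b) with $\Lambda\le G\sqrt\eta$. To see this, note that $F(x)\ge F(x^*)-G\operatorname{dist}(x,X)$. Hence $x^*$ minimizes $F+G\sqrt\eta\max_i\operatorname{dist}(\cdot,X_i)$, and the sum and maximum rules give the multipliers.

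**Constants.** Fix $a\in(1,2\gamma)$ and $\delta\in(0,1/2]$, and let

$$\Sigma_k=\frac{s^2\log(\log(3k)/\delta)}{\sigma^2k}.$$

The letter $C$ denotes constants that depend only on $\gamma$ and $a$. Constants $C'$ may also depend on $F,\{X_i\},\sigma,G$, but never on $k,\delta,s$ or $\{M_k\}$. Both may change from line to line.

**Normalization.** In the proofs we replace $x$ by $\sigma(x-x^*)/(\gamma G)$ and multiply $F$ by $\sigma/(\gamma G^2)$. Then $x^*=0$, $G=1$, $\sigma=\gamma$, and the stepsize is $1/k$. Strong convexity gives $\|x_k\|\le4$ and $\|y_k\|\le5$. For every $i$, sampled or not, write

$$\bar y_k=x_k-g_k/k,\qquad p_{k,i}=\Pi_iy_k,\qquad y_k-p_{k,i}=d_{k,i}z_{k,i},$$

where $d_{k,i}=\operatorname{dist}(y_k,X_i)$ and $z_{k,i}\in N_i(p_{k,i})\cap\mathbb B$.

**Epochs.** An epoch is a set $I=\{K,\dots,2K-1\}$, where $K$ always denotes a power of two. Its associated quantities are

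$$\rho=\max_{K\le k\le2K}(k/K)^\gamma\|x_k\|,\qquad \zeta=\sqrt{\Sigma_K}+1/K,\qquad H=\rho+\zeta,$$

$$S=\sum_{k\in I}\sum_i\beta_{k,i}d_{k,i}^2,\qquad \ell=\log(3mK/\delta),\qquad \delta_K=\frac{\delta}{12(1+\log_2K)^2}.$$

For $k\in I$, the norms of $x_k,\bar y_k,y_k,p_{k,i}$ and the numbers $d_{k,i}$ are at most $H$. Each upper bound below discards at most six events of probability at most $\delta_K$ per epoch, and $6\sum_K\delta_K<\delta$. Let $\mathcal T=\{1/K,2/K,4/K,\dots,8\}$.

For a deterministic compact convex set $Q$ with $0\in Q\subset q\mathbb B$, put $\nu(x)=x-\Pi_Qx$ and $\mathcal E(Q)=\sum_{k\in I}e_k$, where

$$e_k=\frac1k\big(\gamma\|x_k\|^2-\langle\nu(\bar y_k),g_k\rangle\big)_++\sum_i\beta_{k,i}d_{k,i}\big(-\langle\nu(p_{k,i}),z_{k,i}\rangle\big)_+.$$

**Lemma 1** (One Epoch). *With probability at least $1-\delta_K$,*

$$\rho^2\le\|x_K\|^2+C\big(\mathcal E(Q)+(q+\zeta)H\big). \tag{2}$$

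*If $Q=\{0\}$, then on the same event $S\le C(H^2+\mathcal E(\{0\}))$.*

*Proof.* The function $U=\|\nu\|^2$ is convex, its gradient $2\nu$ is $2$-Lipschitz, and $U(x)\le\|x\|^2$. Convexity at $\bar y_k$, followed by smoothness, gives

$$U(y_k)\le U(x_k)-\tfrac2k\langle\nu(\bar y_k),g_k+\xi_k\rangle+s^2/k^2.$$

Convexity also gives

$$U(x_{k+1})\le\sum_i\beta_{k,i}U(p_{k,i})\le U(y_k)-2\sum_i\beta_{k,i}d_{k,i}\langle\nu(p_{k,i}),z_{k,i}\rangle.$$

Therefore

$$U(x_{k+1})\le(1-2\gamma/k)U(x_k)+2e_k+s^2/k^2-\tfrac2k\langle\nu(\bar y_k),\xi_k\rangle. \tag{3}$$

When $Q=\{0\}$, we may also subtract $\sum_i\beta_{k,i}d_{k,i}^2$ on the right, because $\|p_{k,i}\|^2\le\|y_k\|^2-d_{k,i}^2$.

Let $\pi_k=(k/K)^{2\gamma}\in[1,4^\gamma]$, so that $\pi_{k+1}(1-2\gamma/k)\le\pi_k$. Multiply (3) by $\pi_{k+1}$ and sum.

For $t\in\mathcal T$, the noise terms with $\|\bar y_k\|\le t$ are martingale differences bounded by $Cts/K$. By the maximal Azuma inequality and a union bound, with probability at least $1-\delta_K$ their partial sums are at most $Ct\zeta$ for all $t\in\mathcal T$. Some $t\le2H$ retains every term. Hence, for $K\le k\le2K$,

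$$\pi_kU(x_k)\le\|x_K\|^2+C(\mathcal E(Q)+\zeta H).$$

Now $\|x\|^2\le U(x)+2q\|x\|$ gives (2). Keeping the subtracted terms gives the bound on $S$. □

Next we control the sampling. Suppose that weights $\chi_k\in[0,1]$ and indices $i_k$ are known before the $k$th batch is drawn. For $0<\lambda\le M_k$, the conditional expectation of $e^{-\lambda\chi_k\beta_{k,i_k}}$ is

$$\big(1-(1-e^{-\lambda\chi_k/M_k})/m\big)^{M_k}\le e^{-\lambda\chi_k/(2m)}.$$

On any fixed set of times where $M_k\ge\lambda$, Markov's inequality then yields

$$\mathbf P\Big(\sum_k\chi_k\big(\tfrac1{2m}-\beta_{k,i_k}\big)>t\Big)\le e^{-\lambda t}. \tag{4}$$

**Lemma 2** (Large Violations). *With probability at least $1-\delta_K$, for all $i$ and all $R\ge1$,*

$$\sum_{k\in I}d_{k,i}\mathbf 1\{d_{k,i}>R/K\}\le Cm\,(KS/R+\ell H).$$

*Proof.* Apply (4) with $\lambda=1$, $i_k=i$ and $\chi_k=\mathbf 1\{d_{k,i}>t\}$. A union bound over $i$ and $t\in\mathcal T$ gives

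$$\#\{k\in I:d_{k,i}>t\}\le2m(S/t^2+C\ell).$$

Every $d_{k,i}>R/K$ lies in $(t,2t]$ for some $t\in\mathcal T$ with $R/(2K)<t<H$. Multiply the display by $2t$ and sum over these $t$. □

**Lemma 3** (Joining Epochs). *Let $c_0=(1-2^{a-2\gamma})/2$, $K_0\ge1$ and $\Delta_K\ge K^{-2}$. Suppose that every epoch with $K\ge K_0$ satisfies*

$$\rho^2\le\|x_K\|^2+c_0H^2+C\zeta^2+\Delta_K. \tag{5}$$

*Then, for all $k\ge1$,*

$$\|x_k\|^2\le C\Big(\Sigma_k+(K_0/k)^a+\sum_{K\le k}(K/k)^a\Delta_K\Big).$$

*Proof.* Since $H^2\le2\rho^2+2\zeta^2$, we have $2^{a-2\gamma}\rho^2\le\|x_K\|^2+C(\Sigma_K+\Delta_K)$. This bounds all iterates of the epoch, and it gives

$$\|x_{2K}\|^2\le2^{-a}\|x_K\|^2+C(\Sigma_K+\Delta_K).$$

Iterate from the first epoch with $K\ge K_0$, using $\|x_k\|\le4$ until then. Finally, $\sum_{K\le k}(K/k)^a\Sigma_K\le C\Sigma_k$ because $a>1$. □

### 4.2. Convergence Rate for Any Batch Size

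**Theorem 1** (Time-Uniform Rate). *Under Assumption 1, with probability at least $1-\delta$, for all $k\ge1$,*

$$\|x_k-x^*\|^2\le C\Sigma_k+C\frac{G^2+m\Lambda^2}{\sigma^2k}+C\frac{G^2}{\sigma^2}\Big(\frac{m\log^2(3m/\delta)}k\Big)^a.$$

*Proof.* Let $K\ge K_0=m\log^2(3m/\delta)$, so that $m\ell^2\le CK$. Define $h(x)=\max_{z\in\partial F(0)}\langle z,x\rangle$. Any $z\in N_i(0)$ satisfies $\langle z,x\rangle\le\|z\|\operatorname{dist}(x,X_i)$. Strong convexity and Assumption 1(b) therefore give, for $k\in I$,

$$\langle\bar y_k,g_k\rangle\ge\gamma\|x_k\|^2+h(x_k)-\tfrac1K,\qquad -h(x_k)\le\sum_{i\ge1}\|z_i^*\|\big(d_{k,i}+\tfrac1K\big). \tag{6}$$

Lemma 2 with $R=1+\sqrt{mKS}$ shows that $\sum_{k\in I}d_{k,i}\le1+C\sqrt{mK}(\sqrt S+H)$. Put $B^2=(1+m\Lambda^2)/K$. Since $\langle p_{k,i},z_{k,i}\rangle\ge0$, (6) yields

$$\mathcal E(\{0\})\le CB(B+\sqrt S+H).$$

Insert this in the bound on $S$ from Lemma 1 and solve the quadratic inequality. We obtain

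$$S\le C(H^2+B^2), \tag{7}$$

and hence $\mathcal E(\{0\})\le CB(B+H)$. By Young's inequality, (2) implies (5) with $\Delta_K=CB^2$. Apply Lemma 3. □

For $s=0$ and $M_k=1$, this gives the conclusion of [1, Theorem 3] with $T$ projections in place of $O(T^2)$. The confidence level then enters only a lower-order term.

### 4.3. Convergence Faster than 1/k

In the normalized variables, let

$$A_0(x)=\partial F(x)\cap\mathbb B,\qquad A_i(x)=N_i(x)\cap\mathbb B\quad(1\le i\le m).$$

Let $\mathcal C$ be the convex cone generated by $A_0(0),\dots,A_m(0)$, with no closure taken. Define

$$V=\mathcal C\cap(-\mathcal C),\qquad Z_i=A_i(0)\cap V.$$

If finitely many elements of $\mathcal C$ sum to zero, each lies in the subspace $V$. In particular $z_0^*\in Z_0$. Also $0\in Z_i$ for $i\ge1$, so every $Z_i$ is nonempty and compact.

The *modulus* of the problem is

$$\psi(t)=\sup\sum_j\lambda_j\operatorname{dist}(z_j,Z_{i_j}). \tag{8}$$

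The supremum is over finite families satisfying

$$\lambda_j\ge0,\quad\sum_j\lambda_j=1,\quad z_j\in A_{i_j}(w_j),\quad\|w_j\|\le t,\quad\Big\|\sum_j\lambda_jz_j\Big\|\le t.$$

Thus $\psi$ measures how far nearly cancelling subgradients and normals can be from the sets $Z_i$. It is nondecreasing and at most $2$.

**Lemma 4.** *We have $\psi(t)\to0$ as $t\downarrow0$. If $F$ and all $X_i$ are semialgebraic, then $\psi(t)\le C't^\theta$ for some $\theta\in(0,1]$.*

*Proof.* Apply Carathéodory's theorem to the points $(z_j,\operatorname{dist}(z_j,Z_{i_j}))\in\mathbb R^{n+1}$. It shows that $n+2$ terms suffice in (8).

Given such families with $t\to0$, pass to a subsequence on which the indices are constant and all $\lambda_j,z_j$ converge. The maps $A_i$ have closed graphs, so in the limit $z_j\in A_{i_j}(0)$ and $\sum_j\lambda_jz_j=0$. Every $z_j$ with $\lambda_j>0$ then lies in $Z_{i_j}$. Hence the sum in (8) tends to zero.

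For semialgebraic data, the formula with $n+2$ terms and the Tarski–Seidenberg theorem show that $\psi$ is semialgebraic. A semialgebraic function that tends to zero at $0^+$ is $O(t^\theta)$ for some $\theta>0$ [19, Section 2.6]. Boundedness extends the estimate to all $t$. □

The next lemma is the main step.

**Lemma 5** (A Ball in $V$). *There are constants $R_0,c_1\ge1$, of the same kind as $C'$, with the following property. Let $R\ge R_0$, $q=R/K$ and $Q=V\cap q\mathbb B$, and put*

$$W=\sum_{k\in I}\Big(\frac1k+\sum_i\beta_{k,i}d_{k,i}\Big).$$

*With probability at least $1-\delta_K$,*

$$\mathcal E(Q)\le2qW\psi(c_1H)+\frac{C'}K\sum_{k\in I}\sum_id_{k,i}\mathbf 1\Big\{d_{k,i}>\frac R{R_0K}\Big\}. \tag{9}$$

*Proof.* Write $\epsilon_{k,0}=\operatorname{dist}(g_k,Z_0)$ and $\epsilon_{k,i}=\operatorname{dist}(z_{k,i},Z_i)$.

*Step 1: cancellation.* Summing the updates gives

$$\sum_{k\in I}\Big(\frac{g_k}k+\sum_i\beta_{k,i}d_{k,i}z_{k,i}\Big)=x_K-x_{2K}-\sum_{k\in I}\frac{\xi_k}k.$$

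By Azuma's inequality in each coordinate, the right side has norm at most $C'H$ with probability at least $1-\delta_K$. The base points $x_k,p_{k,i}$ have norm at most $H$, and $W\ge1/2$. After division by $W$, the left side is therefore a family admissible in (8) for $t=c_1H$. Thus

$$\sum_{k\in I}\Big(\frac{\epsilon_{k,0}}k+\sum_i\beta_{k,i}d_{k,i}\epsilon_{k,i}\Big)\le W\psi(c_1H). \tag{10}$$

*Step 2: single steps.* We have $\Pi_Qx=\tau\Pi_Vx$ with $\tau\in[0,1]$, where $\tau=1$ if $\|\Pi_Vx\|\le q$. For $z'\in V$ and any $z$, it follows that

$$\langle\nu(x),z\rangle\ge\tau\langle x,z-z'\rangle+(1-\tau)\langle x,z\rangle-q\|z-z'\|. \tag{11}$$

First take $x=p_{k,i}$, $z=z_{k,i}$, and $z'\in Z_i$ nearest to $z$. Then $\langle x,z\rangle\ge0\ge\langle x,z'\rangle$, so

$$-\langle\nu(p_{k,i}),z_{k,i}\rangle\le q\epsilon_{k,i}. \tag{12}$$

Next take $x=\bar y_k$, $z=g_k$, and $z'\in Z_0$ nearest to $g_k$. Strong convexity gives $\langle\bar y_k,g_k-z'\rangle\ge\gamma\|x_k\|^2-\epsilon_{k,0}/K$. Together with (6) and (11), this yields

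$$\gamma\|x_k\|^2-\langle\nu(\bar y_k),g_k\rangle\le2q\epsilon_{k,0}+\mathbf 1\{\|\Pi_V\bar y_k\|>q\}\big(\tfrac1K-h(x_k)\big)_+. \tag{13}$$

*Step 3: the last term of (13).* Fix an orthonormal basis of $V$. Each basis vector and its negative is a finite nonnegative combination of elements of the sets $A_i(0)$. Hence there is $c_2\ge1$ such that

$$\|\Pi_Vx\|\le c_2\big(h(x)_++\max_i\operatorname{dist}(x,X_i)\big)\quad\text{for all }x.$$

Let $d=\max_id_{k,i}$ and $R_0=6c_2$. If the last term of (13) is nonzero, then $h(x_k)<1/K$ and

$$R/K<\|\Pi_V\bar y_k\|\le1/K+c_2(2/K+d).$$

This forces $d>R/(R_0K)\ge1/K$. By (6), the term is then at most $(1+2\Lambda)d$. Substituting (12) and (13) into $\mathcal E(Q)$ and using (10) proves (9). □

**Theorem 2** (Faster Rate on Every Problem). *Under Assumption 1, there is a deterministic sequence $\varepsilon_k\to0$, independent of $\delta$, $s$ and $\{M_k\}$, such that with probability at least $1-\delta$, for all $k\ge1$,*

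$$\|x_k-x^*\|^2\le C\Sigma_k+\frac{\varepsilon_k}k+C'\Big(\frac{\log^4(3/\delta)}k\Big)^a.$$

*In particular, if $s=0$ then $k\|x_k-x^*\|^2\to0$ almost surely. For semialgebraic data, $\varepsilon_k=O(k^{-c})$ for some $c>0$.*

*Proof.* Use Lemma 5 with the deterministic choice

$$R=R_K=\big(\psi(c_1K^{-1/4})+K^{-1/4}\big)^{-1/2}.$$

Then $R_K\le K^{1/8}$, and $R_K\to\infty$ by Lemma 4. Let $K\ge K_0=C'\log^4(3/\delta)$, with $C'$ large enough that $R\ge R_0$ and (7) applies. We also have $\ell\le C'K^{1/4}$.

Put $J^2=H^2+1/K$. By (7) and the Cauchy–Schwarz inequality,

$$S\le C'J^2,\qquad W\le1+\sqrt{KS}\le C'\sqrt KJ.$$

Separating the cases $H\le K^{-1/4}$ and $H>K^{-1/4}$ gives $\psi(c_1H)\le\psi(c_1K^{-1/4})+2K^{1/4}H$. The first term of (9) is therefore at most

$$C'R\big(\psi(c_1K^{-1/4})+K^{-1/4}\big)J^2=C'J^2/R.$$

By Lemma 2, the second term is at most $C'(S/R+\ell H/K)\le C'J^2/R$. Also $qH\le RK^{-1/2}J^2\le J^2/R$. So (2) becomes

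$$\rho^2\le\|x_K\|^2+C'(H^2+1/K)/R_K+C\zeta H.$$

Enlarge the constant in $K_0$ so that the coefficient $C'/R_K$ here is at most $c_0/2$. Then (5) holds with $\Delta_K=C'/(KR_K)$. Lemma 3 gives the bound with

$$\varepsilon_k=C'\sum_{K\le k}(K/k)^{a-1}/R_K\longrightarrow0.$$

For semialgebraic data, $R_K$ grows at least like a positive power of $K$. The almost sure statement follows because $\delta$ is arbitrary. □

### 4.4. Convergence Rates up to 1/k²

The batch sizes now enter through

$$b_k=1+\max_{j\le k}\frac{\log(3j/\delta)}{M_j}.$$

**Theorem 3** (Rate from the Modulus). *Let Assumptions 1 and 2 hold. Suppose that $\psi(t)\le C't^\theta$ with $\theta\in(0,1]$, and that $2/(2-\theta)<a<2\gamma$. With probability at least $1-\delta$, for all $k\ge1$,*

$$\|x_k-x^*\|^2\le C\Sigma_k+C'\Big(\frac{b_{2k}}k\Big)^{2/(2-\theta)}+C'\Big(\frac{\log^4(3/\delta)}k\Big)^a.$$

*Proof.* Let $K\ge K_0=\log^4(3/\delta)$. Put $D_k=\operatorname{dist}(y_k,X)\le5$, and let $i_k$ be the first index maximizing $d_{k,i}$. We have $\operatorname{dist}^2(p_{k,i},X)\le D_k^2-d_{k,i}^2$ and $d_{k,i_k}^2\ge D_k^2/\eta$. Convexity of the distance gives

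$$D_{k+1}\le\Big(1-\frac{\beta_{k,i_k}}{2\eta}\Big)D_k+\frac1{k+1}. \tag{14}$$

Apply (4) to every integer interval in $[K/2,2K)$, with unit weights and with $\lambda$ the smallest batch size in that range. Since $\log(4K^2/\delta_K)/\lambda\le Cb_{2K}$, with probability at least $1-\delta_K$ every such interval of length $r$ satisfies $\sum\beta_{k,i_k}\ge r/(2m)-Cb_{2K}$.

The product of the factors in (14) over that interval is then at most

$$f(r)=\exp\Big(-\frac1{2\eta}\Big(\frac r{2m}-Cb_{2K}\Big)_+\Big).$$

This function is nonincreasing, and $\sum_{r\ge0}f(r)\le C'b_{2K}$. Unrolling (14) from time $K/2$ gives, for $k\in I$,

$$D_k\le5f(K/2)+\frac2K\sum_{r\ge0}f(r)\le\frac{12}K\sum_{r\ge0}f(r)\le\bar D:=\frac{C'b_{2K}}K.$$

Summing (14) gives $\sum_{k\in I}\beta_{k,i_k}D_k\le12\eta$. Apply (4) again, with $\lambda=1$ and $\chi_k=\min(1,D_k/\bar D)$. Outside a further event of probability $\delta_K$,

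$$\sum_{k\in I}D_k\le2m(12\eta+C\ell\bar D)\le C',$$

because $b_{2K}\le C\ell$ and $\ell^2\le C'K$. Since $d_{k,i}\le D_k$, we get $W\le C'$.

Take $R=R_0\max(1,K\bar D)$ in Lemma 5. The second term of (9) vanishes, so $\mathcal E(Q)\le C'qH^\theta$ with $q\le C'b_{2K}/K$. As $H\le C$, inequality (2) gives

$$\rho^2\le\|x_K\|^2+C'qH^\theta+C\zeta H.$$

Young's inequality yields (5) with $\Delta_K=C'(b_{2K}/K)^{2/(2-\theta)}$. Lemma 3 completes the proof, since $b_k$ is nondecreasing and $a>2/(2-\theta)$. □

Call problem (1) *piecewise smooth* if both of the following hold.

- $F$ is the maximum of finitely many convex functions with locally Lipschitz gradients.
- Each $X_i$ is given by finitely many inequalities $\varphi_l\le0$, with $\varphi_l$ convex and $\nabla\varphi_l$ locally Lipschitz. Some point of that $X_i$ makes all its nonaffine $\varphi_l$ negative.

This class includes every feasible strongly convex quadratic program, however degenerate.

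**Proposition 1.** *A piecewise smooth problem satisfying Assumption 1 has $\psi(t)\le C't$.*

*Proof.* We first show that, for $x$ near $0$,

$$\operatorname{dist}(z,A_i(0))\le C'\|x\|\quad\text{for all }z\in A_i(x). \tag{15}$$

Every piece or inequality that is active at such an $x$ is also active at $0$. For $i=0$, (15) follows from the maximum rule.

For $i\ge1$, the Karush–Kuhn–Tucker theorem [17, Section 28] gives $z=\sum_l\mu_l\nabla\varphi_l(x)$, with $\mu_l\ge0$ and the sum over active inequalities. If $\bar x$ is the point in the definition, then

$$\langle z,x-\bar x\rangle\ge-\sum_l\mu_l\varphi_l(\bar x).$$

So the multipliers of the nonaffine inequalities are bounded. Hence $z$ is within $C'\|x\|$ of $\sum_l\mu_l\nabla\varphi_l(0)\in N_i(0)$. Projection onto a closed convex cone does not increase the norm, and (15) follows.

The sets $\partial F(0)$, $N_i(0)$ and $\mathcal C$ are polyhedral. Hoffman's theorem [18] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. With the same remark on cones, it gives

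$$\operatorname{dist}(z,Z_i)\le C'\operatorname{dist}(z,V)\quad\text{for }z\in A_i(0).$$

The projection of $\mathcal C$ onto $V^\perp$ is a closed pointed cone. So there is $v\in V^\perp$ with $\operatorname{dist}(z,V)\le\langle v,z\rangle$ for all $z\in\mathcal C$.

Take a family in (8) with $t$ small, and replace each $z_j$ by its nearest point $z_j'\in A_{i_j}(0)$. By (15),

$$\sum_j\lambda_j\operatorname{dist}(z_j,Z_{i_j})\le C't+C'\Big\langle v,\sum_j\lambda_jz_j'\Big\rangle\le C't.$$

For larger $t$, use $\psi\le2$. □

Consider a linearly regular, piecewise smooth problem with $s=0$ and $\gamma>1$. Its squared error is $O(\log^2k/k^2)$ when $M_k=1$, and $O(1/k^2)$ when $M_k=\lceil\log(3k/\delta)\rceil$.

### 4.5. How Much Averaging Is Needed

The factor $b_k$ is attained whenever the constraints change the minimizer and at least one of them is inactive.

**Theorem 4** (Exact Order). *Let Assumption 1 hold with $s=0$, and let $M_k$ be nondecreasing. Suppose that $0\notin\partial F(x^*)$ and that $x^*$ is interior to some $X_i$. Define $b_k$ with $\delta=1/2$. Then, almost surely,*

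$$\limsup_{k\to\infty}\frac{k\|x_k-x^*\|}{b_k}>0.$$

*If also $\gamma>1$ and the problem is piecewise smooth and linearly regular, this upper limit is almost surely finite. In that case $\|x_k-x^*\|^2=O(k^{-2})$ almost surely if and only if $\liminf_kM_k/\log k>0$.*

*Proof.* Say $x^*=0$ is interior to $X_1$. The hypotheses force $m\ge2$. By Theorem 1, $x_k\to0$ almost surely. By separation and upper semicontinuity of $\partial F$, there are a unit vector $v$ and $c>0$ such that eventually $\langle g_k,v\rangle\ge c$. Eventually also $y_k\in X_1$.

Suppose first that $b_k$ is bounded. Since $\langle y_k,p_{k,i}\rangle\ge0$ for all $i$, we have $\langle y_k,x_{k+1}\rangle\ge\beta_{k,1}\|y_k\|^2$ for large $k$. Thus

$$\|x_{k+1}\|\ge\beta_{k,1}(c/k-\|x_k\|).$$

The events $\{\beta_{k,1}\ge1/(2m)\}$ are independent and have probability at least $1/(2m)$. Infinitely many occur, so $k\|x_k\|\not\to0$.

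Now suppose that $b_k$ is unbounded. There are infinitely many $T$ with $b_T=1+\log(6T)/M_T$. For large such $T$,

$$r=\Big\lfloor\frac{\log T}{2M_T\log m}\Big\rfloor\ge b_T/C'.$$

The interval $[T/2,T)$ contains at least $T/(3r)$ disjoint blocks of $r$ iterations. Each block draws only the index $1$ with probability at least $m^{-rM_T}\ge T^{-1/2}$. The probability that no block does so is at most $e^{-\sqrt T/(3r)}$, which is summable in $T$.

By the Borel–Cantelli lemma, such a block exists for all large such $T$. Its projections do nothing, so the iterate moves by at least $cr/T$. One of its endpoints $k\le T$ therefore has $k\|x_k\|\ge cr/4\ge b_k/C'$.

Finiteness follows from Theorem 3 and Proposition 1. Here $b_{2k}\le2b_k$, and changing $\delta$ changes $b_k$ by a bounded factor. Finally, $b_k$ is bounded exactly when $\liminf M_k/\log k>0$. □

### 4.6. Sharpness of the Exponents

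The other rates cannot be improved either, even for a quadratic objective and arbitrarily large batches.

**Theorem 5** (Lower Bounds). *Let $1/2<\gamma\le2$ and $s=0$. In each case below there is a problem in $\mathbb R^3$, with a quadratic objective and two linearly regular cones, for which the stated limit relation holds almost surely for $x_1=0$ and any $\{M_k\}$.*

*(a) Given $\theta\in(0,1]$: $\psi(t)=O(t^\theta)$ and $\limsup k^{2/(2-\theta)}\|x_k-x^*\|^2>0$.*

*(b) Given positive numbers $\varepsilon_k\to0$: $\limsup k\|x_k-x^*\|^2/\varepsilon_k=\infty$.*

*Proof.* Let $\omega:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $\omega(0)=0$. For $x=(u,v,w)$ define

$$F(x)=\tfrac\gamma2\|x\|^2-u-w,\qquad X_1=\{u\le0\},$$

$$X_2=\Big\{w+\max_{0\le t\le1}\big(\omega(t)u-tv\big)\le0\Big\}.$$

The solution is $0$, with multipliers $(1,0,0)$ and $(0,0,1)$. Both cones contain a common ball $\bar x+r_0\mathbb B$. If $x$ is within distance $d$ of each cone, then $x+d\bar x/r_0\in X$. This proves linear regularity. Assumption 1(a) holds by linear growth of $\nabla F$. The stepsize is $1/k$, and we omit the rescaling to $G=1$, which affects only constants.

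By the maximum rule, every normal of $X_2$ at a point $p$ has the form $\mu(\omega',-t',1)$ with $\mu\ge0$. Here $(\omega',t')$ is a convex combination of the pairs $(\omega(t),t)$ that attain the maximum at $p$. Concavity gives $\omega'\le\omega(t')$. We can therefore write

$$y_k=(1-\gamma/k)x_k+(1,0,1)/k,\qquad y_k-p_{k,2}=\mu_k(\omega_k,-t_k,1),$$

with $\mu_k\le d_{k,2}$.

The inequalities $u_k,v_k\ge0$ hold for all $k$. The gradient step preserves them, as $x_1=0$ and $\gamma\le2$. The map $\Pi_1$ sets $u$ to zero, and $\Pi_2$ does not decrease $v$. If $p_{k,2}$ had $u<0$, all maximizers would have $\omega(t)=0$. The projection would then have left $u$ unchanged, a contradiction. In particular, the first coordinate of $y_k$ is at least $1/k$.

We claim that almost surely, for all large epochs and all $r\in(0,1/2]$,

$$Kr^2\le\omega(2r)-\omega(r)\quad\Longrightarrow\quad\max_{K\le k\le2K}v_k\ge r/20. \tag{16}$$

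Suppose that the premise holds and the conclusion fails. Note that $r\le K^{-1/2}$. By Theorem 1 and (7), almost surely $x_k\to0$, $\mu_k\to0$ and $S=O(1/K)$.

Consider $k\in I$ with $\mu_k>0$ and $t_k<r$, and write $p_{k,2}=(u,v,w)$. For large $K$ we have $0\le v\le r/20+\mu_kr\le r/10$. If $u\ge1/(4K)$, then for every $t\le r$,

$$(\omega(2r)u-2rv)-(\omega(t)u-tv)\ge r^2/4-r^2/5>0.$$

All maximizers would exceed $r$, contradicting $t_k<r$. So $u<1/(4K)$, and hence $\mu_k\omega(r)\ge\mu_k\omega_k\ge1/(4K)$. It follows that

$$\sum_{k\in I:\,t_k<r}\beta_{k,2}\mu_k\le4K\omega(r)S\longrightarrow0.$$

Summing the third coordinate of the updates shows that $\sum_{k\in I}\beta_{k,2}\mu_k\to\log2>1/2$. For large $K$, the second coordinate now gives

$$\frac r2\le\sum_{k\in I}\beta_{k,2}\mu_kt_k=v_{2K}-v_K+\gamma\sum_{k\in I}\frac{v_k}k\le\frac{3r}{20}.$$

This contradiction proves (16).

(a) Take $\omega(t)=t^\theta$. The lower bound is (16) with $r=((2^\theta-1)/K)^{1/(2-\theta)}$.

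To bound the modulus, note that $V=\{v=0\}$. In a family in (8), gradients are within $\gamma t$ of $Z_0$, and normals of $X_1$ lie in $Z_1$. A normal $\mu_j(\omega_j,-t_j,1)$ of $X_2$ is within $2\mu_jt_j^\theta$ of $Z_2$. The second coordinate of the cancellation condition gives $\sum_j\lambda_j\mu_jt_j\le(1+\gamma)t$. The $\mu_j$ are bounded, so Jensen's inequality gives $\psi(t)=O(t^\theta)$.

(b) Choose increasing powers of two $K_j$, $j\ge1$, with $\varepsilon_k\le4^{-j}$ for $k\ge K_j$. Set

$$r_j^2=2^{-j-1}/K_j,\qquad\omega(t)=\sum_{j\ge1}2^{-j}\min\{1,t/(2r_j)\}.$$

Then $\omega(2r_j)-\omega(r_j)\ge K_jr_j^2$. By (16), for every large $j$ some $k\in[K_j,2K_j]$ has $k\|x_k\|^2/\varepsilon_k\ge2^j/800$. □

## 5. APPLICATIONS

### 5.1. Support Vector Machines

Consider the hard-margin problem without offset: minimize $\frac12\|\phi\|^2$ subject to $\langle a_i,\phi\rangle\ge1$, where $a_i$ is the $i$th training point multiplied by its label. Assume that it is feasible. It is piecewise smooth, it is linearly regular by [18], and its gradient at the solution is nonzero.

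Take $\gamma=2$ and use one training point per iteration. If some point lies strictly beyond the margin, Theorem 4 gives

$$0<\limsup_{k\to\infty}\frac{k^2\|\phi_k-\phi^*\|^2}{\log^2k}<\infty\quad\text{almost surely}.$$

No independence condition on the support vectors is needed. With a free offset the objective is not strongly convex, and neither our rates nor that of [1] applies.

### 5.2. Consensus over a Network

Give each node of a connected graph a strongly convex, piecewise smooth cost whose subgradients grow at most linearly. Each edge requires the variables at its endpoints to agree. These constraints are subspaces, so they are linearly regular.

With $\gamma=2$ and one edge activated per iteration, Theorem 3 gives squared error $O(\Sigma_k+\log^2k/k^2)$. The graph affects only the second term. This covers the quadratic consensus problem tested in [1].

## 6. CONCLUSION

With exact subgradients, ICAPM converges faster than $1/k$ on every fixed strongly convex problem that has multipliers, for any batch sizes. No faster rate holds over that whole class. Under linear regularity, a Hölder modulus gives the sharp exponent $2/(2-\theta)$, which equals $2$ for piecewise smooth problems. On those problems averaging removes a logarithmic factor, and batches of order $\log k$ are what this requires.
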